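# A note on a data-independent, doubly logarithmic bound on the number of Newton steps in barrier function methods for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical bound on the number of Newton steps needed to reduce a barrier parameter by a factor $\epsilon$ is proportional to $\log(1/\epsilon)$. Faster rates usually hold only beyond a threshold that depends on the problem data. We propose to start each barrier subproblem by repeating an earlier step, in the coordinates given by the Cholesky factor of the Hessian. Suppose that the objective is a convex quadratic, that the barrier is self-concordant with rational gradient, and that we start near the trajectory of minimizers and compute exactly. Then $C\log\log(1/\epsilon)$ Newton systems suffice for every $\epsilon\le 1/16$. Here $C$ is a polynomial in the dimension, the self-concordance parameter, and the degrees of the gradient and of the trajectory. It does not depend on the coefficients of the problem, and neither strict complementarity nor nondegeneracy is required. Convex quadratic, quadratically constrained and semidefinite programs are covered. For these, our estimate of $C$ is exponential in general, and polynomial when the number of variables or of quadratic constraints is fixed. We also give lower bounds for the dependence on $\epsilon$ and on the degree.

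**Keywords:** barrier functions, Newton's method, complexity, semidefinite programming, central curve.

## 1 Introduction

Our subject is the work needed to solve the convex problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c_i(x)\ge0,\quad i=1,\dots,m, \tag{1.1}$$

by following the minimizers of

$$\Psi(x,\mu)=f(x)+\mu F(x) \tag{1.2}$$

as $\mu$ decreases from $\mu_0$ to $\epsilon\mu_0$. We take $f$ to be linear or convex quadratic. The traditional choice of $F$ is $-\sum_i\log c_i$ (Fiacco and McCormick, 1968). We allow other $\nu$-self-concordant barriers too, so that the constraints may be matrix inequalities. Nesterov and Nemirovskii (1994) show that $O(\sqrt\nu\log(1/\epsilon))$ Newton steps then suffice, whatever the data.

To do better, one needs good starting points for the subproblems. Conn, Gould and Toint (1993) change the model used in the first Newton step after a reduction of $\mu$, so that it retains the previous multiplier estimates. They argue that, on nondegenerate problems, $\mu$ may then be reduced superlinearly at a cost of two steps per subproblem. A rigorous theory of this kind for primal-dual methods is given by Gould *et al.* (2001). Superlinear convergence has also been proved for degenerate linear complementarity problems (Stoer *et al.*, 1998), for strictly complementary semidefinite programs (Luo *et al.*, 1998) and for certain hyperbolic programs (Nesterov and Tunçel, 2016). Basu and Mohammad-Nezhad (2023) show that semidefinite trajectories become analytic after a substitution $\mu\mapsto\mu^\rho$. Mohammad-Nezhad *et al.* (2026) base a superlinearly convergent higher-order method on such substitutions.

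These results describe the end of the trajectory, and the end may be arbitrarily far away. For instance, minimizing $\frac12x^2+ax$ subject to $x\ge0$ is a nondegenerate problem for every $a>0$, but it behaves like the degenerate problem with $a=0$ until $\mu$ is of order $a^2$.

Non-asymptotic improvements on $\log(1/\epsilon)$ are known in special cases. For linear programming, Vavasis and Ye (1996) and Allamigeon *et al.* (2022) obtain bounds that are independent of $\epsilon$. Monteiro and Tsuchiya (2005) obtain a $\log\log(1/\epsilon)$ term plus a term involving a condition number. Ye (1992) gives a $\log\log(1/\epsilon)$ bound for minimizing a quadratic over a ball. Renegar (1992) achieves the same dependence for general semialgebraic problems by elimination methods, whose cost is exponential in $n$ even at low accuracy. We know of no comparable bound for a barrier method on semidefinite or general quadratically constrained programs.

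We prove such a bound here. Suppose that $\nabla_x\Psi/\mu$ is a rational function of degree at most $d$. The trajectory then lies on an algebraic curve, of degree $D$ say. Started near the trajectory, our method reduces $\mu$ by a factor $\epsilon\le1/16$ using

$$O\Big(n^3d\sqrt\nu\,D^2\,\log\big(2n\nu D\log(1/\epsilon)\big)\Big) \tag{1.3}$$

Newton systems, where the implied constant is absolute. It also never uses more than $O(\sqrt\nu\log(1/\epsilon)+\log 2n)$ of them. The method needs only first and second derivatives, adds $O(n^2)$ operations to each Newton system, and is not told $d$ or $D$. The degree $D$ has been studied as a measure of the complexity of interior methods by De Loera *et al.* (2012) and Hoşten *et al.* (2021), and (1.3) turns it into an iteration bound.

Section 2 contains our notation and assumptions. The method is motivated and stated in Section 3 and analysed in Section 4. In Section 5 we apply the result to particular barrier functions, including ones with shifts and weights. Lower bounds are given in Section 6.

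Our results are worst-case statements about convex problems in exact arithmetic. Since $D$ may be exponentially large, (1.3) improves on the classical bound only at high accuracy. We report no numerical experiments.

## 2 Notation

We work with $\phi=\Psi/\mu$ or, more generally, with any family $\phi(\cdot,\mu)$, $0<\mu\le\mu_0$, that satisfies the three assumptions below. We put $t=\log(\mu_0/\mu)$, write $\phi_t$ for $\phi(\cdot,\mu)$, and use a dot for $d/dt$. The norm $\|\cdot\|$ is Euclidean or spectral. Constants implied by $O(\cdot)$ are absolute.

**AS1.** Each $\phi_t$ is self-concordant on an open convex set, has a positive definite Hessian, and has a minimizer $x(t)$.

Self-concordance means that $\phi_t$ is convex and $C^3$, tends to infinity at the boundary of its domain, and satisfies $|\nabla^3\phi_t[v,v,v]|\le2(v^T\nabla^2\phi_t\,v)^{3/2}$.

Let $R(y,t)$ be the Cholesky factor of $\nabla^2\phi_t(y)$. It is upper triangular with positive diagonal, and $R^TR=\nabla^2\phi_t(y)$. We write

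$$H(t)=\nabla^2\phi_t(x(t)),\qquad R(t)=R(x(t),t),\qquad \|v\|_t=\|R(t)v\|.$$

The Newton decrement is $\delta(y,t)=\|R(y,t)^{-T}\nabla\phi_t(y)\|$, taken to be $+\infty$ outside the domain. One *Newton system* consists of testing whether a point is in the domain and, if it is, computing $R$, $\delta$ and the Newton step there.

**AS2.** The functions $x(t)$ and $H(t)$ are continuously differentiable, and an integer $\Lambda\ge1$ is known for which $\|\dot x\|_t\le\Lambda$ and $-2\Lambda H\preceq\dot H\preceq2\Lambda H$.

**AS3.** $\nabla_x\phi=p/q$, where $q$ and the components of $p$ are polynomials in $(x,\mu)$ of degree at most $d$, and $q$ does not vanish on the domain of $\phi$.

We show in Section 5 that $\Lambda=\lceil\sqrt\nu\rceil$ is valid for (1.2).

We use Bézout's inequality in two forms (Heintz, 1983). The degrees of the irreducible components of a complex algebraic set sum to at most the product of the degrees of its equations. An irreducible curve of degree $D$ meets a hypersurface of degree $e$ that does not contain it in at most $eD$ points.

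On the trajectory, $p=0$ and $\partial p/\partial x=qH$ is nonsingular. Each point of the trajectory is therefore a smooth point, of local dimension one, of $\{p=0\}\subset\mathbb C^{n+1}$. Being connected, the trajectory lies on a single irreducible curve $\mathcal C$. We denote the degree of $\mathcal C$ by $D$, so that $D\le d^n$.

We need some standard facts (Nesterov, 2004, Section 4.1). If $r=\|y-x(t)\|_t<1$, then $y$ is in the domain of $\phi_t$ and

$$(1-r)\|v\|_t\le\|R(y,t)v\|\le\|v\|_t/(1-r)\quad\text{for all }v. \tag{2.1}$$

Integration then gives $\delta(y,t)\le r/(1-r)^2$. If $\delta=\delta(y,t)<1$, then $\|R(y,t)(y-x(t))\|\le\delta/(1-\delta)$, and the full Newton iterate $y^+$ has $\delta(y^+,t)\le\delta^2/(1-\delta)^2$. With the analogue of (2.1) centred at $y$, these facts imply

$$\delta(y,t)\le\tfrac14\ \Longrightarrow\ \|y-x(t)\|_t\le2\delta(y,t)\ \text{ and }\ \delta(y^+,t)\le2\delta(y,t)^2, \tag{2.2}$$

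$$\|y-x(t)\|_t\le\tfrac14\ \Longrightarrow\ \delta(y,t)\le2\|y-x(t)\|_t. \tag{2.3}$$

Finally, integrating AS2 gives, for all $t,t'\ge0$,

$$\|v\|_{t'}\le e^{\Lambda|t-t'|}\|v\|_t\qquad\text{and}\qquad\|x(t')-x(t)\|_t\le e^{\Lambda|t-t'|}-1. \tag{2.4}$$

## 3 Motivation

Consider the problem of minimizing $x_2$ subject to $x_2-x_1^2\ge0$ and $x_1\ge0$. Its logarithmic barrier function is minimized at $(\sqrt{\mu/2},\,3\mu/2)$. Suppose that we stand at this point and replace $\mu$ by $\sigma\mu$, where $\sigma<1$. The alternative Newton step of Conn *et al.* (1993) is then the tangent step. It multiplies $x_1$ by $(1+\sigma)/2$ and $x_2$ by $\sigma$. The result is strictly feasible only if $12\sigma>(1+\sigma)^2$, which already fails for $\sigma=0.1$, however small $\mu$ may be.

A remedy that works for all data must overcome three obstacles.

1. Different components of the trajectory may behave like different, unknown powers of $\mu$.
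2. The directions that belong to these powers are also unknown.
3. Powers and directions may change many times, at values of $\mu$ that depend on the data.

The Hessian carries the missing information. In the example, the Cholesky factor along the trajectory is a constant matrix times $\operatorname{diag}(\mu^{-1/2},\mu^{-1})$. Hence the *scaled displacement*

$$v(t,\tau)=R(t)\big(x(t+\tau)-x(t)\big) \tag{3.1}$$

is independent of $t$. This suggests that, having once made a step $\Delta x'$ from $t'$ to $t'+\tau$, we predict the step $\Delta x$ from $t$ to $t+\tau$ by solving

$$R(t)\,\Delta x=R(t')\,\Delta x'. \tag{3.2}$$

Equivalently, $R(t')^TR(t)\Delta x=H(t')\Delta x'$. For a linear objective and simple bounds $x_i\ge0$, the matrix $R(t')^TR(t)$ is a multiple of $\operatorname{diag}(\lambda_i'/x_i)$, where $\lambda'$ contains the multiplier estimates at $t'$. It is then one of the model Hessians in the class of Conn *et al.* (1993).

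Our method doubles $\tau$ when (3.2) works and halves it when it does not. Define

$$h=\log\Big(1+\frac1{16\Lambda}\Big),\qquad M=6+\lceil\log_2n\rceil,$$

and, for each *level* $\ell\ge0$,

$$\tau_\ell=2^\ell Mh,\qquad\kappa_\ell=2^{2^\ell M},\qquad\omega_\ell=\kappa_\ell^{-5}.$$

Then

$$\frac1{32\Lambda}\le h\le\frac1{16\Lambda},\qquad\kappa_\ell\ge64n,\qquad e^{2\Lambda\tau_\ell}\le\kappa_\ell. \tag{3.3}$$

To *refine* a point at $t$ to accuracy $\omega$ is to apply full Newton steps for $\phi_t$ until $\delta\le\omega$. If $\delta(y,t)\le1/64$, then (2.2) and (2.4) give

$$\|y-x(t+h)\|_{t+h}\le e^{1/16}/32+e^{1/16}-1<1/8,$$

and so $\delta(y,t+h)\le1/4$. At most three Newton steps then refine $y$ at $t+h$ to accuracy $1/64$. We call this a *short step*.

**Algorithm 3.1.**

**Step 0.** A point $y$ with $\delta(y,0)\le1/4$ is given. Set $t=0$ and $\ell=0$.

**Step 1.** If $t\ge\log(1/\epsilon)$, stop. Otherwise obtain $y_0$ by refining $y$ at $t$ to accuracy $\omega_{\ell+1}$.

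**Step 2.** For $i=1,2$, do the following.

- If $\ell=0$, obtain $z$ from $y_{i-1}$ by $M$ short steps.
- If $\ell\ge1$, set
$$z=y_{i-1}+R\big(y_{i-1},\,t+(i-1)\tau_\ell\big)^{-1}v_\ell. \tag{3.4}$$
If $\delta(z,t+i\tau_\ell)>1/\kappa_\ell$, the iteration is *unsuccessful*. In that case decrease $\ell$ by one and return to Step 1 with $y$ and $t$ unchanged.
- Obtain $y_i$ by refining $z$ at $t+i\tau_\ell$ to accuracy $\omega_{\ell+1}$.

**Step 3.** The iteration is *successful*. Store $v_{\ell+1}=R(y_0,t)(y_2-y_0)$, overwriting any earlier value. Replace $y$ by $y_2$, $t$ by $t+\tau_{\ell+1}$, and then $\ell$ by $\ell+1$. Return to Step 1.

No logarithms or exponentials are needed in an implementation. One stores $\mu$ instead of $t$, and obtains $e^{-\tau_\ell}$ and $\kappa_\ell$ by squaring.

Every iteration after the first starts with $\delta(y,t)\le\omega_\ell$. By (2.2), four Newton steps reduce a decrement of at most $1/\kappa_\ell$ to at most $2^{15}\kappa_\ell^{-16}\le\omega_{\ell+1}$. An iteration at a level $\ell\ge1$ therefore uses at most 15 Newton systems. An iteration at level zero uses $O(M)$.

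## 4 The number of Newton systems

We assume AS1–AS3 throughout this section. The plan is to show that (3.1) is governed by a few bounded algebraic functions of $\mu$, and that such functions are nearly constant except near a bounded number of values of $t$.

### 4.1 The trajectory in Cholesky coordinates

Let $u(t)=R(t)\dot x(t)$ and $B(t)=\dot R(t)R(t)^{-1}$. The matrix $B$ is upper triangular, and

$$B+B^T=R^{-T}\dot HR^{-1}. \tag{4.1}$$

Thus AS2 shows that $\|u\|\le\Lambda$ and that every entry of $B$ has modulus at most $2\Lambda$. We call an interval $I\subset[0,\infty)$ *$\eta$-steady* if

$$\|u(t)-u(t')\|\le\Lambda\eta\quad\text{and}\quad\|B(t)-B(t')\|\le\Lambda\eta\quad\text{for all }t,t'\in I.$$

**Lemma 4.1.** *If $[t,t+\tau]$ and $[t',t'+\tau]$ lie in the same $\eta$-steady interval, then $\|v(t,\tau)-v(t',\tau)\|\le\eta e^{2\Lambda\tau}$.*

**Proof.** Put $Y(a,b)=R(a)R(b)^{-1}$. Then $\partial_aY=B(a)Y$ and $\partial_bY=-YB(b)$, while (2.4) gives $\|Y(a,b)\|\le e^{\Lambda|a-b|}$. Differentiating $Y(t,t+r)Y(t'+r,t'+\sigma)$ with respect to $r$ and integrating, we find

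$$Y(t,t+\sigma)-Y(t',t'+\sigma)=\int_0^\sigma Y(t,t+r)\big[B(t'+r)-B(t+r)\big]Y(t'+r,t'+\sigma)\,dr.$$

For $0\le\sigma\le\tau$, this has norm at most $\Lambda\eta\sigma e^{\Lambda\sigma}$. Since $v(t,\tau)=\int_0^\tau Y(t,t+\sigma)u(t+\sigma)\,d\sigma$, it follows that

$$\|v(t,\tau)-v(t',\tau)\|\le\int_0^\tau\Lambda\eta(1+\Lambda\sigma)e^{\Lambda\sigma}d\sigma=\eta\Lambda\tau e^{\Lambda\tau}\le\eta e^{2\Lambda\tau}.\qquad\square$$

The bound does not involve $|t-t'|$, so a stored step remains useful throughout a steady interval.

### 4.2 Bounded algebraic functions

The next lemma is a quantitative form of the classical Newton polygon argument. Coefficient-independent decompositions of this type are familiar in tame geometry (see Binyamini and Novikov, 2019).

**Lemma 4.2.** *Let $g:[0,\infty)\to[-1,1]$ be continuous and satisfy $P(e^{-t},g(t))=0$. Here $P$ is a nonzero complex polynomial, of degree at most $a$ in its first argument and at most $b\ge1$ in its second. Then there is a set of at most $a$ real numbers such that, on any interval $I\subset[0,\infty)$ at distance at least $\rho>0$ from this set,*

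$$\sup_Ig-\inf_Ig\le32\,b\,e^{-\rho/b}.$$

**Proof.** Write $P(e^{-t},\xi)=\sum_{j=0}^ae^{-jt}P_j(\xi)$, and let $A_j$ be the maximum of $|P_j|$ on $[-1,1]$. The convex piecewise linear function $\max_j(\log A_j-jt)$ has at most $a$ breakpoints on $\mathbb R$. These form our set.

Put $\beta=4e^{-\rho/b}$. If $\beta>1/2$ the assertion is trivial, so suppose that $\beta\le1/2$. Then $e^{-\rho}\le1/8$.

A single index $k$ attains the maximum at all points within $\rho$ of $I$. Comparing slopes, we have $A_je^{-jt}\le e^{-|j-k|\rho}A_ke^{-kt}$ for all $j$ and all $t\in I$. The equation $P=0$ therefore gives

$$|P_k(g(t))|\le A_k\sum_{j\ne k}e^{-|j-k|\rho}\le4e^{-\rho}A_k\le\beta^bA_k\qquad(t\in I).$$

Factorize $P_k(\xi)=\alpha\prod_i(\xi-\zeta_i)$. Since $A_k\le|\alpha|\prod_i(1+|\zeta_i|)$, we obtain

$$\prod_i\frac{|g(t)-\zeta_i|}{1+|\zeta_i|}\le\beta^b<1.$$

The product is nonempty and has at most $b$ factors, so one of them is at most $\beta$. For that factor, the inequality $1+|\zeta_i|\le2+|g(t)-\zeta_i|$ yields $|g(t)-\zeta_i|\le4\beta$. Thus the interval $g(I)$ is covered by at most $b$ discs of radius $4\beta$, and its length is at most $8b\beta$. $\square$

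**Lemma 4.3.** *There is a set $\mathcal T$ of $O(n^3dD)$ real numbers such that every interval in $[0,\infty)$ at distance at least $\rho>0$ from $\mathcal T$ is $\eta$-steady with $\eta=128\,nD\,e^{-\rho/(2D)}$.*

**Proof.** Let $g$ be an entry of $u/(2\Lambda)$ or of $B/(2\Lambda)$. It is continuous, with values in $[-1,1]$. We first show that, on the trajectory, $g^2=r_1/r_2$, where $r_1$ and $r_2$ are polynomials in $(x,\mu)$ of degree at most $e_0=O(nd)$ and $r_2$ does not vanish there.

The matrix $\hat H=q^2\partial_x(p/q)$ and the vector $\hat p=q^2\mu\,\partial_\mu(p/q)$ have polynomial entries of degree at most $2d$. Differentiating $p/q=0$ along the trajectory gives $\dot x=\operatorname{adj}(\hat H)\hat p/\det\hat H$. By the chain rule, $\dot H$ is a polynomial matrix of degree $O(nd)$ divided by $q^3\det\hat H$.

Let $z_i$ be the last column of the adjugate of the leading $i\times i$ block of $\hat H$, padded with zeros. Its entries have degree at most $2nd$. It is $H$-orthogonal to the first $i-1$ coordinate vectors, and its $i$-th entry is positive. Hence the $i$-th column of $R^{-1}$ is $z_i/(z_i^THz_i)^{1/2}$. From $u=R^{-T}H\dot x$ and (4.1), we get

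$$u_i^2=\frac{(z_i^TH\dot x)^2}{z_i^THz_i},\qquad\big((B+B^T)_{ij}\big)^2=\frac{(z_i^T\dot Hz_j)^2}{(z_i^THz_i)(z_j^THz_j)}.$$

As $B$ is triangular, this proves the claim.

Now regard $\mu$ and $r=r_1/r_2$ as elements of the function field of $\mathcal C$. If $r$ is constant, then so is $g$. Otherwise, Bézout's inequality applied to generic fibres shows that this field has degree at most $D$ over $\mathbb C(\mu)$ and at most $e_0D$ over $\mathbb C(r)$. The irreducible polynomial relating $\mu$ and $r$ thus has degree at most $D$ in $r$ and at most $e_0D$ in $\mu$. Hence Lemma 4.2 applies to $g$ with $a=e_0D$ and $b=2D$.

Let $\mathcal T$ be the union of the resulting sets over the $O(n^2)$ entries. On an interval at distance at least $\rho$ from $\mathcal T$, each entry of $u$ and $B$ varies by at most $128\Lambda De^{-\rho/(2D)}$. Passing from entries to norms costs at most a factor $n$. $\square$

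### 4.3 Acceptance of the predicted points

We next allow for the fact that the computed points are not exactly on the trajectory.

**Lemma 4.4.** *Consider an iteration that starts at $t$ with level $\ell\ge1$. Suppose that the current $v_\ell$ was stored by an iteration that started at $t'$. If $[t',t+2\tau_\ell]$ is $\kappa_\ell^{-4}$-steady, then the iteration is successful.*

**Proof.** We drop the subscript $\ell$ from $\tau$, $\kappa$ and $\omega$. Note that $t'+\tau\le t$.

First let $y$ be any point with $\delta(y,s)\le\omega$, and put $T=R(y,s)R(s)^{-1}$. By (2.1) and (2.2), the singular values of $T$ lie between $1-2\omega$ and $(1-2\omega)^{-1}$. Those of $T-T^{-T}$ are therefore at most $6\omega$. Now $T$ is upper triangular with positive diagonal, while $T^{-T}$ is lower triangular. So the entries of $T-I$ and of $T^{-T}-I$ are bounded in modulus by the corresponding entries of $T-T^{-T}$. Taking Frobenius norms, we have

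$$\|T^{\pm1}-I\|\le6\sqrt n\,\omega,\qquad\|T^{\pm1}\|\le2. \tag{4.2}$$

The vector $v_\ell$ was formed from two points of accuracy $\omega$, at $t'$ and $t'+\tau$. By (2.2), (2.4) and (3.3),

$$v_\ell=T'\big(v(t',\tau)+\xi\big),\qquad\|\xi\|\le4\kappa\omega,\qquad\|v(t',\tau)\|\le\kappa,$$

where $T'$ satisfies (4.2).

For $i=1$ or $2$, put $s=t+(i-1)\tau$ and let $T$ correspond to $y_{i-1}$. Then (3.4) gives

$$R(s)\big(z-x(s+\tau)\big)=R(s)\big(y_{i-1}-x(s)\big)+T^{-1}T'\big(v(t',\tau)+\xi\big)-v(s,\tau).$$

By (4.2), $\|T^{-1}T'-I\|\le18\sqrt n\,\omega$ and $\|T^{-1}T'\|\le4$. By Lemma 4.1 and (3.3), $\|v(t',\tau)-v(s,\tau)\|\le\kappa^{-3}$. Hence

$$\|z-x(s+\tau)\|_s\le2\omega+18\sqrt n\,\kappa\omega+16\kappa\omega+\kappa^{-3}\le2\kappa^{-3}.$$

It follows from (2.4) that $\|z-x(s+\tau)\|_{s+\tau}\le2\kappa^{-2}$. Then (2.3) gives $\delta(z,s+\tau)\le4\kappa^{-2}\le1/\kappa$, and both predicted points are accepted. $\square$

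### 4.4 The main result

**Theorem 4.5.** *Suppose that AS1–AS3 hold, that $0<\epsilon\le1/16$, and that the initial point satisfies $\delta(y,0)\le1/4$. Then Algorithm 3.1 stops with $\mu\le\epsilon\mu_0$ and $\delta(y,t)\le\omega_1$. The number of Newton systems that it uses is*

$$O\Big(\min\Big\{\Lambda\log(1/\epsilon)+\log 2n,\ \ n^3d\,\Lambda D^2\log\big(2n\Lambda D\log(1/\epsilon)\big)\Big\}\Big), \tag{4.3}$$

*and it performs $O(n^2)$ further arithmetic operations per Newton system.*

**Proof.** Put $t_*=\log(1/\epsilon)$. Each successful iteration increases $t$ by at least $2Mh$. As the level is never negative, there are no more unsuccessful iterations than successful ones. So there are $O(1+t_*/(Mh))$ iterations, each using $O(M)$ Newton systems. This gives the first bound. The last iteration is successful, which gives the stated accuracy. The additional work is that of (3.4) and Step 3.

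For the second bound, let $K=\max\{1,|\mathcal T|\}$, and let $U_\ell$ be the number of unsuccessful iterations at level $\ell\ge1$. Fix $\ell$. Suppose that the $j$-th such iteration starts at $t_j$, and uses a vector stored by an iteration that started at $t_j'$. After an unsuccessful iteration, level $\ell$ can be regained only by overwriting $v_\ell$. Therefore

$$t_j'+\tau_\ell\le t_j\le t_{j+1}'. \tag{4.4}$$

Put $\rho_\ell=2D\log(2D\kappa_\ell^5)$. By Lemma 4.3 and (3.3), an interval at distance at least $\rho_\ell$ from $\mathcal T$ is $\kappa_\ell^{-4}$-steady. By Lemma 4.4, each interval $I_j=[t_j',t_j+2\tau_\ell]$ must therefore meet one of at most $K$ intervals of the form $[a,a+2\rho_\ell]$.

Consider one of these. By (4.4), it contains at most $2\rho_\ell/\tau_\ell+1$ of the points $t_j'$. Also by (4.4), $t_{j+3}'\ge t_j+2\tau_\ell$, so at most three of the $I_j$ start before $a$ and reach $a$. Using (3.3), we conclude that

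$$U_\ell\le K\Big(\frac{2\rho_\ell}{\tau_\ell}+4\Big)=O\Big(K\Lambda D\Big(1+\frac{\log2D}{2^\ell M}\Big)\Big). \tag{4.5}$$

An iteration at level $\ell\ge1$ starts with $\tau_\ell\le t<t_*$, so $\ell\le L=\log_2(32\Lambda t_*)$. The successful iterations outnumber the unsuccessful ones by the final level, which is at most $L+1$. There are thus at most $2\sum_{\ell\le L}U_\ell+L+1$ iterations. Exactly $1+U_1$ of them are at level zero, and the others use at most 15 Newton systems each. By (4.5), the total is

$$O\Big(M(1+U_1)+\sum_{\ell\le L}U_\ell+L\Big)=O\big(K\Lambda D\,(M+L+\log2D)\big).$$

Since $K=O(n^3dD)$, the second bound follows. $\square$

The data determine where the points of $\mathcal T$ lie, but only their number enters the proof. If the stopping test is omitted, the theorem implies that $\mu$ converges to zero with an R-order greater than one per Newton system. This order is bounded below in terms of $n$, $d$, $\Lambda$ and $D$ alone.

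## 5 Barriers, shifts and weights

We now verify AS2 and estimate $D$ for particular methods. A *$\nu$-self-concordant barrier*, with $\nu\ge1$, is a self-concordant function $F$ satisfying $|\nabla F^Tv|\le\sqrt\nu\,\|v\|_F$, where $\|v\|_F^2=v^T\nabla^2F\,v$. Such a function also satisfies

$$|\nabla^3F[v,z,z]|\le2\|v\|_F\|z\|_F^2\qquad\text{and}\qquad\nabla F(x)^T(x'-x)\le\nu \tag{5.1}$$

for $x,x'$ in its domain (Nesterov and Nemirovskii, 1994). To accommodate shifts, we let $F$ depend on $\mu$.

**Lemma 5.1.** *Let $\phi=f(x)/\mu+F(x,\mu)$, where $f$ is a convex quadratic and $F$ is a $\nu$-self-concordant barrier in $(x,\mu)$. Suppose that each $\phi_t$ has a positive definite Hessian and a minimizer, and that $\|(0,\mu)\|_F\le\sigma$ along the trajectory. Then AS1 holds, and AS2 holds for any integer $\Lambda\ge\sqrt\nu+2\sigma$.*

**Proof.** Adding a convex quadratic preserves self-concordance, and the required smoothness follows from the implicit function theorem. Differentiating $\nabla f/\mu+\nabla_xF=0$ gives $H\dot x=\nabla_xF+\mu\,\partial_\mu\nabla_xF$. Hence

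$$\|\dot x\|_t^2\le(\sqrt\nu+\sigma)\|(\dot x,0)\|_F\le(\sqrt\nu+\sigma)\|\dot x\|_t.$$

Thus $\|\dot x\|_t\le\sqrt\nu+\sigma$ and $\|(\dot x,\dot\mu)\|_F\le\Lambda$. Finally, $\dot H$ is the sum of $\nabla^2f/\mu$ and the derivative of $\nabla_{xx}F$ along $(\dot x,\dot\mu)$. By (5.1), the latter lies between $\pm2\Lambda\nabla_{xx}F$. $\square$

### 5.1 Unshifted barrier functions

When $F$ does not depend on $\mu$, we may take $\sigma=0$.

**Corollary 5.2.** *Let $f$ be a convex quadratic and $F$ a $\nu$-self-concordant barrier. Suppose that $\Psi(\cdot,\mu)$ has a positive definite Hessian and a minimizer for $0<\mu\le\mu_0$, as it does if the domain of $F$ is bounded. Suppose also that $\Psi/\mu$ satisfies AS3. Then Theorem 4.5 applies with $\Lambda=\lceil\sqrt\nu\rceil$, and (1.3) holds.*

The parameter $\mu$ controls the error in the objective. By (5.1), $f(x(t))$ exceeds the optimal value $f^*$ by at most $\nu\mu$. If $\delta(y,t)\le1/4$, then (2.2) gives $f(y)-f(x(t))\le\mu(\sqrt\nu/2+1/8)$. Hence

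$$f(y)-f^*\le2\nu\mu. \tag{5.2}$$

### 5.2 Shifted and weighted barrier functions

Conn *et al.* (1993, Section 4.4) describe a phase of the modified and Lagrangian barrier methods in which the weights and shifts are both proportional to $\mu$. They observe that a degenerate problem may never leave this phase. The corresponding function is

$$\Psi(x,\mu)=f(x)-\mu\sum_{i=1}^mw_i\log\big(c_i(x)+\mu s_i\big), \tag{5.3}$$

with fixed $s_i\ge0$, and with $\mu$ scaled so that every $w_i\ge1$. Put $\nu=\sum_iw_i$.

**Corollary 5.3.** *Let $f$ and the $-c_i$ be convex quadratics, and let (1.1) have a Kuhn–Tucker point with multipliers $\lambda^*$. Suppose that (5.3) has a positive definite Hessian and a minimizer for $0<\mu\le\mu_0$. Then Theorem 4.5 applies with $d=2m+1$ and any integer $\Lambda\ge3(\nu+s^T\lambda^*)$.*

**Proof.** The function $F=-\sum_iw_i\log(c_i+\mu s_i)$ is a $\nu$-self-concordant barrier in $(x,\mu)$. Assumption AS3 holds with $q=\mu\prod_i(c_i+\mu s_i)$.

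At a point $x$ of the trajectory, put $\lambda_i=\mu w_i/(c_i(x)+\mu s_i)$. Then $x$ minimizes $f-\lambda^Tc$, so that

$$f^*\ge f(x)-\lambda^Tc(x)=f(x)-\mu\nu+\mu s^T\lambda.$$

On the other hand, $f(x)\ge f^*+c(x)^T\lambda^*\ge f^*-\mu s^T\lambda^*$. Therefore $s^T\lambda\le\nu+s^T\lambda^*$. Since $\|(0,\mu)\|_F^2=\sum_i(s_i\lambda_i)^2/w_i\le(s^T\lambda)^2$, Lemma 5.1 applies with $\sigma=\nu+s^T\lambda^*$. $\square$

No strictly feasible point of (1.1) is needed here. The bound does, however, depend on the data through $s^T\lambda^*$. If $s_i\lambda_i^*\le w_i$ for all $i$, so that the multiplier estimates $w_i/s_i$ are not too small, we may take $\Lambda=\lceil6\nu\rceil$.

### 5.3 The degree of the trajectory

Table 1 lists bounds that hold for all values of the data, for a convex quadratic objective and the usual logarithmic barriers. The last row uses the barrier of Güler (1997). The bound $D\le d^n$ holds in every row. The entries for $d$ and $D$ in the first two rows are also valid for (5.3).

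| constraints | $\nu$ | $d$ | bound on $D$ |
|---|---|---|---|
| $m$ linear inequalities | $m$ | $m+1$ | $2^m$ |
| $m$ concave quadratic inequalities | $m$ | $2m+1$ | $(2n+2)^{m+1}$ |
| linear matrix inequality $S(x)\succeq0$ of order $k$ | $k$ | $k+1$ | $2^{k(k+1)/2}$ |
| affine section of a hyperbolicity cone of degree $k$ | $k$ | $k+1$ | $(k+1)^n$ |

*Table 1: Parameters for Theorem 4.5.*

To prove the first three bounds on $D$, we introduce multipliers. In each case the enlarged system is equivalent to $\nabla_x\phi=0$ in a complex neighbourhood of the lifted trajectory. The lifted trajectory therefore lies on a one-dimensional component, to which Bézout's inequality applies.

*Linear constraints.* In the unknowns $(x,\lambda,\mu)$, we have the linear equations $\nabla f=\sum_i\lambda_i\nabla c_i$ and the $m$ quadratic equations

$$\lambda_i\big(c_i(x)+\mu s_i\big)=\mu w_i. \tag{5.4}$$

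Projection does not increase the degree, so $D\le2^m$.

*Quadratic constraints.* Choose orthogonal coordinates $x=(x',x'')$, where $x''$ ranges over the common null space of $\nabla^2f$ and the $\nabla^2c_i$. Stationarity in $x''$ gives linear equations in $\lambda$. Stationarity in $x'$ gives $Q(\lambda)x'=b(\lambda)$, where $Q$ and $b$ are affine and $Q(\lambda)$ is positive definite for $\lambda>0$. Eliminate $x'$ by Cramer's rule and multiply (5.4) by $(\det Q)^2$. This leaves $m$ equations of degree at most $2n+2$ in $(\lambda,x'',\mu)$. A hyperplane in $(x,\mu)$ becomes a hypersurface of degree at most $n+1$. Hence $D\le(n+1)(2n+2)^m$.

*Matrix inequalities.* With a symmetric multiplier matrix $Z$, stationarity is linear in $(x,Z)$. The remaining condition $S(x)Z+ZS(x)=2\mu I$ consists of $k(k+1)/2$ quadratic equations. For $S(x)$ near a positive definite matrix, it is equivalent to $Z=\mu S(x)^{-1}$.

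For these problems, the coefficient of $\log\log(1/\epsilon)$ in (1.3) is therefore polynomial in $m$ or $k$ when $n$ is fixed. It is polynomial in $n$ for any fixed number of convex quadratic constraints.

### 5.4 Starting from an arbitrary interior point

The usual preliminary phase (Nesterov and Nemirovskii, 1994) can be accelerated in the same way. We state the result for semidefinite programs. The *symmetry* of a bounded feasible region about an interior point $\bar y$ is the largest $\alpha\in(0,1]$ such that $\bar y-\alpha(x-\bar y)$ is feasible whenever $x$ is.

**Corollary 5.4.** *Let $S(x)$ be an affine symmetric matrix function of order $k$, with $\{x:S(x)\succeq0\}$ bounded. Suppose that we are given $\bar y$ with $S(\bar y)\succ0$, and a lower bound $\alpha>0$ on the symmetry about $\bar y$. Let $f$ be linear, and let $V>0$ be the difference between its largest and smallest feasible values. For any $0<\epsilon\le1$, two runs of Algorithm 3.1 find a strictly feasible $y$ with $f(y)-f^*\le\epsilon V$. The number of Newton systems is at most*

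$$\min\big\{(k+1)^{O(n)},\,2^{O(k^2)}\big\}\,\log\log\frac{16}{\alpha\epsilon},$$

*and is also $O(\sqrt k\log(16k/(\alpha\epsilon)))$.*

**Proof.** Let $F=-\log\det S$ and $g=\nabla F(\bar y)$. Write $\|\cdot\|_y^*$ for the norm defined by $\nabla^2F(y)^{-1}$.

First take $\phi=F(x)-\mu g^Tx$ with $\mu_0=1$, so that $x(0)=\bar y$. Here $H\dot x=-\nabla F$, and AS2 holds with $\Lambda=\lceil\sqrt k\rceil$ as in Lemma 5.1. The degree bounds of Section 5.3 also hold, now with the equation $SZ+ZS=2I$. Run the algorithm until $\mu\le\alpha/(16k)$, and call the result $y$.

By (5.1), $g^T(x-\bar y)$ lies in $[-k/\alpha,k]$ for all feasible $x$. The unit ellipsoid of $\nabla^2F(y)$ about $y$ is feasible, so $\|g\|_y^*\le k/\alpha$ and $\|\nabla f\|_y^*\le V/2$. In particular $\|\nabla F(y)\|_y^*\le\omega_1+1/16\le1/8$.

Thus $y$ is an admissible starting point for (1.2) with $\mu_0=8\|\nabla f\|_y^*\le4V$. By (5.2), a reduction of $\mu$ by the factor $\epsilon/(16k)$ suffices. Both counts follow from Theorem 4.5 and Table 1, since boundedness implies $n\le k(k+1)/2$. $\square$

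## 6 Lower bounds

### 6.1 Dependence on the accuracy

Consider the problem

$$\text{minimize}\ \ -x_1\quad\text{subject to}\quad x_2-x_1^2\ge0,\quad2x_1-x_2^2\ge0, \tag{6.1}$$

whose optimal value is $-2^{1/3}$. From a fixed rational starting point near the trajectory, Algorithm 3.1 finds this value to within $\epsilon$ in a number of arithmetic operations and square roots proportional to $\log\log(1/\epsilon)$. This order cannot be improved. Bounds of this type for zeros of polynomials are due to Renegar (1987). We give a standard height argument, which allows square roots.

**Proposition 6.1.** *Suppose that a method starts from a fixed finite set of rational numbers, and uses comparisons and $j$ operations from $+,-,\times,\div,\sqrt{\ }$. If it produces a number within $\epsilon$ of the optimal value of (6.1), then $j\ge\frac12\log_2\log(1/\epsilon)-C_0$, where $C_0$ depends only on the initial set.*

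**Proof.** Let $\operatorname{ht}$ be the absolute logarithmic height. An arithmetic operation on $\alpha$ and $\beta$ gives a number of height at most $\operatorname{ht}\alpha+\operatorname{ht}\beta+\log2$, and a square root halves the height. Every nonzero algebraic $\beta$ satisfies $\log|\beta|\ge-\deg\beta\cdot\operatorname{ht}\beta$ (Bombieri and Gubler, 2006, Section 1.5).

The output $\alpha$ has degree dividing $2^j$, so $\beta=\alpha+2^{1/3}$ is nonzero. Moreover $\deg\beta\le3\cdot2^j$ and $\operatorname{ht}\beta\le C_12^j$, where $C_1$ depends only on the initial set. Thus $\log(1/\epsilon)\le3C_14^j$. $\square$

### 6.2 Dependence on the degree

Some power of the degree is unavoidable for deterministic methods that only evaluate the first two derivatives. The proof uses a resisting oracle in the manner of Nemirovski and Yudin (1983).

**Proposition 6.2.** *Consider a deterministic method for minimizing $x$ over an unknown interval $[a,\infty)$ with barrier $F$. At each point that it chooses, the method learns only whether the point exceeds $a$ and, if so, the values of $F'$ and $F''$. For every $J\ge1$ there is a $128$-self-concordant barrier with the following properties.*

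- *AS1–AS3 hold with $D\le d=O(J^2)$, and $x=1$ minimizes (1.2) for $\mu_0=1/64$.*
- *Each of the first $J$ points chosen is at distance at least $2^{-O(J^2)}$ from $a$.*

**Proof.** We construct a rational function $\psi$ on $\mathbb R$ with $\frac12\le\psi'\le\frac32$, $|\psi\psi''|\le1$ and $\psi(1)=1$. We let $a$ be its zero, and set $F'=-64/\psi$ on $(a,\infty)$. Then $F''=64\psi'/\psi^2$ and $F'''=64(\psi\psi''-2\psi'^2)/\psi^3$, from which $F$ is a $128$-self-concordant barrier.

Put $\gamma=1/(50J^3)$ and $\Delta_j=(\gamma2^{-J-1})^j$. Start with $\psi_0(x)=x$ and $y_0=1$. Suppose that $j<J$, and that $y_0,\dots,y_j$ are all at distance at least $\Delta_j$ from the zero $a_j$ of $\psi_j$. When the method chooses $y_{j+1}$, define $\chi_j(z)=\Delta_j^2/(z^2+\Delta_j^2)$ and

$$b_j(x)=\chi_j(x-a_j)\prod_{i=0}^j\big(1-\chi_j(x-y_i)\big),\qquad\psi_{j+1}=\psi_j\pm\gamma\Delta_jb_j.$$

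Choose the sign so that the zero moves away from $y_{j+1}$, and answer according to $\psi_{j+1}$.

Since $|\chi_j'|\le\chi_j/\Delta_j$ and $|\chi_j''|\le6\chi_j/\Delta_j^2$, we have

$$|b_j'|\le2J/\Delta_j,\qquad|b_j''(x)|\le14J^2\chi_j(x-a_j)/\Delta_j^2.$$

Thus every $\psi_j'$ is within $2\gamma J^2<1/2$ of one. As $2^{-J}\le b_j(a_j)\le1$, it follows that

$$\Delta_{j+1}\le|a_{j+1}-a_j|\le2\gamma\Delta_j.$$

So the induction continues, and no earlier point changes sides. The earlier derivative values remain correct, because $b_j$ has double zeros at $y_0,\dots,y_j$.

Take $\psi=\psi_J$, which has degree $O(J^2)$. For each $j$ we have $|a-a_j|\le\Delta_j$, and so $|\psi(x)|\le\frac32(|x-a_j|+\Delta_j)$. Together with the bound on $b_j''$, this gives $|\psi\psi''|\le42\gamma J^3<1$. All the chosen points are at distance at least $\Delta_J=2^{-O(J^2)}$ from $a$. $\square$

In view of (5.2), a bound $C\log\log(1/\epsilon)$ for such a method, valid for all problems of degree at most $d$, requires $C$ to be at least of order $\sqrt d/\log d$. This holds even when $n=1$ and $\nu$ is fixed. It does not show that exponential dependence on the dimensions is necessary for semidefinite programs.

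## 7 Conclusions

We have shown that repeating an earlier step in Cholesky coordinates allows a self-concordant barrier trajectory with rational gradient to be followed in a number of Newton systems that is doubly logarithmic in the reduction of $\mu$. For unshifted barriers, the bound holds from the first iteration, for all values of the data, and whether or not the problem is degenerate.

The exponents in (4.3) are unlikely to be sharp, and the effect of rounding errors remains to be studied. Our argument does not cover nonconvex problems, or updates that change the ratios of the weights, such as that of Jittorntrum and Osborne (1980).
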